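# ON THE RATE AT WHICH AN ESTIMATED DELTA-SEQUENCE CAN MATCH THE OPTIMAL ONE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with bounded density $f$, and put

$$f_n(x;t)=(t/n)\sum_{i=1}^nK(t(x-X_i)),\qquad M_n(t)=E[f_n(x;t)-f(x)]^2 .$$

Suppose that $g(y)=\frac12[f(x+y)+f(x-y)]$ behaves like $f(x)+cy^\alpha$ for small $y>0$, where $f(x)\ne0\ne c$ and $0<\alpha\le2$. There is then an asymptotically optimal value $\tau_n$ of $t$, of order $n^{1/(2\alpha+1)}$. Woodroofe [10] showed, under regularity conditions, that without knowing $\alpha$ or $c$ one can compute from the sample a $\hat\tau_n$ for which

$$\Delta_n(f)=\frac{E[f_n(x;\hat\tau_n)-f(x)]^2}{M_n(\tau_n)}-1\to0. \tag{1.1}$$

He closed by remarking that the arbitrary sequences in his construction bear only on the speed of this convergence. We ask how great that speed can be.

Throughout, $K$ is a symmetric probability density which is infinitely differentiable and, with all its derivatives, rapidly decreasing. The normal density is an example. A *selector* is any sequence of positive statistics $\hat\tau_n$ bounded by a constant times a power of $n$, as those of [10] are.

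Under the hypotheses of Theorem 5.1 of [10] alone, we show that no selector guarantees any rate in (1.1). Suppose therefore that

$$g(y)=f(x)+cy^\alpha+O(y^{\alpha+\rho}),\qquad y\to0. \tag{1.2}$$

Our main result is that for $0<\rho\le\alpha\le2$ the best possible order of $|\Delta_n|$ is exactly

$$n^{-2\rho/(2\alpha+1)}. \tag{1.3}$$

For every selector, even one which knows $\alpha$ and $\rho$, some fixed density makes $|\Delta_n|$ at least of this order infinitely often. Conversely, one selector which knows only a positive lower bound for $\rho$ attains (1.3), with no logarithmic loss. For densities with a Lipschitz third derivative and $f(x)f''(x)\neq0$, the answer is $n^{-4/5}$.

Since $M_n$ is nearly quadratic about its minimum, one might expect $\Delta_n$ to be at best the square of the relative error with which $\tau_n$ can be estimated. That guess is wrong by a power of $n$. We show that, when $\alpha$ is unknown, the minimax relative error is $n^{-\rho/(2\alpha+2\rho+1)}\log n$. For $\alpha=\rho=2$ its square is $n^{-4/9}\log^2n$.

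The two aims are in fact opposed. A selector with $\hat\tau_n/\tau_n\to1$ in probability throughout the class cannot attain (1.3) throughout the class, although it can come within any factor that tends to infinity. A selector whose relative error is polynomially small in all moments misses (1.3) by a power of $n$.

First order properties of estimated local bandwidths were developed by Krieger and Pickands [9] and Abramson [1]. The closest earlier work is that of Hall [5]. He studied, for known order, how the pilot bandwidths of a plug-in rule affect the error of the final estimate, and found that an inconsistent pilot is sometimes best. The accuracy of selectors as estimates of the optimal bandwidth is treated by Hall and Marron [6] in the global problem and by Fan, Hall, Martin and Patil [4] in the local one. Our Theorem 4.2 belongs to that line, and adapts a device which Hall and Welsh [7] used for tail indices. We know of no earlier bound on $\Delta_n$ itself which covers all selectors. Comparing risks at neighboring densities is an idea familiar from Hodges and Lehmann [8] and Brown and Low [2]. Here we show that in a suitable direction the risk of a selector is more convex than $M_n(\tau_n)$.

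Section two introduces local coordinates and a pilot estimate, and Section three contains three lemmas on expectations. The lower bounds are proved in Section four, and (1.3) is attained in Section five.

**2. Preliminaries.** We take $x=0$ and write $\theta=f(0)$. Integrals without limits are over $(0,\infty)$. Let $\mathcal F(\alpha,\rho,L)$ consist of the densities $f\le L$ for which $\theta\ge1/L$ and

$$|g(y)-\theta-cy^\alpha|\le Ly^{\alpha+\rho},\qquad y>0,$$

with $1/L\le|c|\le L$. Every bounded density satisfying (1.2) with $\theta c\ne0$ lies in such a class. With $k(\alpha)=\int y^\alpha K$ and $\bar k=\int_{-\infty}^\infty K^2$, the optimal sequence of [10] is given by

$$\tau_n^{2\alpha+1}=8\alpha nc^2k(\alpha)^2/\theta\bar k. \tag{2.1}$$

As in [10], $\xi_n=O_E(\delta_n)$ means that $E|\xi_n|^j=O(\delta_n^j)$ for all $j\ge1$, and similarly for $o_E$.

Given positive numbers $t_0$ and $\theta_0$, put

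$$m=2n\theta_0/t_0,\qquad Y_i=t_0|X_i|,\qquad h(y)=m^{1/2}[g(y/t_0)/\theta_0-1].$$

Then $Y_i$ has density $(m/n)(1+m^{-1/2}h)$. Let $K_s(y)=2sK(sy)$ and

$$T_s=m^{1/2}[f_n(0;st_0)/\theta_0-1]=m^{-1/2}\sum_{i=1}^n K_s(Y_i)-m^{1/2}.$$

The mean of $T_s$ is $\int K_sh$, and its variance is

$$v(s,h)=2\bar ks+m^{-1/2}\int K_s^2h-(m/n)\Big(1+m^{-1/2}\int K_sh\Big)^2. \tag{2.2}$$

Hence

$$R(s,h):=m\theta_0^{-2}M_n(st_0)=\Big(\int K_sh-h(0)\Big)^2+v(s,h). \tag{2.3}$$

For $w=(a,b,\alpha)$ let $h_w(y)=a+by^\alpha$, and let

$$\sigma(w)=[4\alpha b^2k(\alpha)^2/\bar k]^{1/(2\alpha+1)}.$$

This is the value of $s$ which minimizes $(\int K_sh_w-a)^2+2\bar ks$. The part $\theta+cy^\alpha$ of $g$ corresponds to $h_{w_f}$, where

$$w_f=\big(m^{1/2}(\theta/\theta_0-1),\ m^{1/2}ct_0^{-\alpha}/\theta_0,\ \alpha\big),\qquad \tau_n/t_0=\sigma(w_f)(\theta_0/\theta)^{1/(2\alpha+1)}. \tag{2.4}$$

We fit power laws by Aitken's three point method. Let $I_j(H)=(2^{j-1}H,2^jH]$, $j=1,2,3$. The average of $\theta+cy^\alpha$ over $I_j(H)$ is $\theta+c\chi(\alpha)H^\alpha2^{j\alpha}$, where $\chi(\alpha)=(2-2^{-\alpha})/(\alpha+1)$. If $(x_3-x_2)/(x_2-x_1)>1$, the equations $x_j=a+B2^{j\alpha}$ have a unique solution $(a,B,\alpha)=\Theta(x)$, and $\Theta$ is smooth. Thus three such numbers are the averages of exactly one power law, which we call their *fit at scale $H$*.

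LEMMA 2.1. *Let $(|c|,\alpha)$ range over a compact subset of $(0,\infty)^2$, and put $l=1+|\log H|$. Add $H^\alpha e_j$ to the three averages of $\theta+cy^\alpha$. If $l|e|$ is small enough, the fit $(\theta',c',\alpha')$ exists, and*

$$\theta'-\theta=O(H^\alpha|e|),\qquad c'-c=O(l|e|),\qquad\alpha'-\alpha=O(|e|).$$

*The derivatives of $\theta',c',\alpha'$ of order $i\ge1$ in $e$ are $O(H^\alpha)$, $O(l^i)$ and $O(1)$, respectively.*

PROOF. The triple $(H^{-\alpha}(\theta'-\theta),\,c'\chi(\alpha')H^{\alpha'-\alpha},\,\alpha')$ is the value of $\Theta$ at $x_j=c\chi(\alpha)2^{j\alpha}+e_j$. All the assertions follow from the smoothness of $\Theta$.

LEMMA 2.2. *Let $0<\gamma\le2$, $\eta=\gamma/125$ and $n_1=\lceil n^{1-2\eta}\rceil$. From $X_1,\dots,X_{n_1}$ one can compute $\theta_0$, $t_0$ and $w_0=(0,b_0,\alpha_0)$, with $\sigma(w_0)=1$, for which the following holds. There is an event $\Omega_n$, determined by $f$ and these observations, such that $P(\Omega_n^c)=O(n^{-j})$ for all $j$, and on $\Omega_n$*

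(i) *$\theta_0/\theta-1$, $t_0/\tau_n-1$ and $w_f-w_0$ are $O(n^{-\eta})$;*

(ii) *$m^{-1/2}\sum_{i\le n_1}\zeta(Y_i)-(n_1/n)m^{1/2}\int\zeta\to0$ whenever $\zeta$ is the indicator of a bounded interval, or $\zeta$ and $\zeta'$ are bounded and rapidly decreasing.*

*For each $L$ these statements are uniform over $f\in\mathcal F(\alpha,\rho,L)$, $\gamma\le\rho\le\alpha\le2$.*

PROOF. Let $N(y)$ count the $i\le n_1$ with $|X_i|\le y$, and let $\Omega_n$ be the event

$$|N(y)-EN(y)|\le(EN(y))^{1/2}\log n+\log^2n\quad\text{for all }y. \tag{2.5}$$

Bernstein's inequality at the points where $EN(y)$ is an integer, together with monotonicity, gives the bound on $P(\Omega_n^c)$.

Estimate the average of $g$ over $I_j(H)$ by $[N(2^jH)-N(2^{j-1}H)]/(n_12^jH)$. On $\Omega_n$, if $H\le1$ and $n_1H\ge\log^2n$, the errors in Lemma 2.1 satisfy

$$|e|\le C\big(H^\gamma+n_1^{-1/2}H^{-\alpha-1/2}\log n\big).$$

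The fit at scale $n^{-1/10}$ therefore gives an $\hat\alpha$ with $\hat\alpha-\alpha=o(1/\log n)$. Let $(\theta_0,c_0,\alpha_0)$ be the fit at scale $H=n^{5\eta-1/(2\hat\alpha+1)}$. Then $H\tau_n\asymp n^{5\eta}$, and

$$(H\tau_n)^\alpha|e|=O(n^{20\eta-\gamma/5}+n^{-3\eta/2}\log n)=O(n^{-3\eta/2}\log n).$$

Define $t_0$ by substituting this fit in (2.1), and let $b_0=m^{1/2}c_0t_0^{-\alpha_0}/\theta_0$. Then $\sigma(w_0)=1$. Lemma 2.1 gives $t_0/\tau_n-1=O(n^{-\eta})$, so that $m\asymp\tau_n^{2\alpha}$. The rest of (i) follows from that lemma and (2.4).

Integrating by parts and using (2.5), we find that the expression in (ii) equals

$$(n_1/n)\int\zeta h+O\big((n_1/n)^{1/2}\log n+m^{-1/2}\log^2n\big).$$

By (i), $|h(y)|\le C(1+y^4)$, so this tends to zero.

**3. Three lemmas on expectations.** The first lemma limits how concave the expectation of a nonnegative statistic can be. The other two will let us prescribe derivatives of a risk function.

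LEMMA 3.1. *Let $f(1\pm\Psi)$ be densities with $0<\kappa^2=nE\Psi(X_1)^2\le1$ and $\sup\Psi^2\le\kappa^2/\mu$, expectations being under $f$. Put $\Lambda_\pm=\prod_i(1\pm\Psi(X_i))$ and $Q=\Lambda_++\Lambda_--2$. Then*

$$E(\Lambda_+-\Lambda_-)^2\le5\kappa^2,\qquad EQ^2\le3\kappa^4,$$

*and for every bounded statistic $W\ge0$,*

$$E[WQ]\ge-4\kappa^2EW-2e^{-\mu/3}\sup W. \tag{3.1}$$

PROOF. We have $E\Lambda_\pm^2=(1+\kappa^2/n)^n$ and $E\Lambda_+\Lambda_-=(1-\kappa^2/n)^n$. The two second moments are therefore at most $4\sinh\kappa^2$ and $4(\cosh\kappa^2-1)$. Next,

$$Q\ge2(\Lambda_+\Lambda_-)^{1/2}-2\ge-2\sum_i\Psi(X_i)^2 .$$

By Chernoff's inequality the last sum exceeds $2\kappa^2$ with probability at most $e^{-\mu/3}$. On that event we use $Q\ge-2$.

For the next lemma let $1\le m\le n$ and $0<\nu\le1$. Call $h$ *admissible* if $(m/n)(1+m^{-1/2}h)$ is a subprobability density on a given interval $(0,\ell]$. Let $E_h$ refer to $\nu n$ independent observations $Y_i$ with this density, the remaining mass being placed at $\infty$. Let $\zeta$ be a bounded vector function vanishing off $(0,\ell]$. Put $Z=z_0+m^{-1/2}\sum\zeta(Y_i)$, with $z_0$ constant, and $\|d\|=\int|\zeta||d|$.

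LEMMA 3.2. *Let $F$ be smooth with compact support. The $j$th differential of $h\mapsto E_hF(Z)$ at an admissible $h$, in the directions $d_1,\dots,d_j$, is*

$$\nu^jE_h[\nabla^jF(Z)]\Big(\int\zeta d_1,\dots,\int\zeta d_j\Big)+O\Big(m^{-1/2}\prod_i\|d_i\|\Big). \tag{3.2}$$

*The constant depends only on $j$, $\sup|\zeta|$ and bounds for the derivatives of $F$. If $h$ and $h+d$ are admissible, then*

$$E_{h+d}F(Z)=E_hF(Z)+\nu E_h[\nabla F(Z)]\cdot\int\zeta d+O(m^{-1/2}\|d\|+\|d\|^2). \tag{3.3}$$

PROOF. Let $\delta_yF(z)=F(z+m^{-1/2}\zeta(y))-F(z)$, and let $Z'$ be $Z$ with $j$ observations omitted. The expectation is a polynomial in $h$, and its differential is

$$\nu n(\nu n-1)\cdots(\nu n-j+1)\,(m^{1/2}/n)^j\int E_h[\delta_{y_1}\cdots\delta_{y_j}F(Z')]\prod_i d_i(y_i)\,dy_i .$$

The iterated difference is $m^{-j/2}$ times an average of $\nabla^jF(\cdot)(\zeta(y_1),\dots,\zeta(y_j))$ over points within $O(m^{-1/2})$ of $Z$. This gives (3.2). Taylor's formula on the segment from $h$ to $h+d$ gives (3.3).

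Now let $S\in R^3$ and $V\in R^r$ be independent standard normal vectors. Let $T_1,T_2$ be affine functions of $V$ whose linear parts are linearly independent. For a smooth function $p(S,V)$ with compact support and a real $a$, put

$$G_a=(T_2-a)^2-(T_1-a)^2,\qquad F_{p,a}=\big(pG_a,\ \nabla_V(pG_a),\ -2p(T_2-T_1)\big). \tag{3.4}$$

Fix an integer $N$. The *jet* of a function of $u\in R^3$ is the vector of its distinct partial derivatives of orders $0,\dots,N$ at $u=0$. Let $Jp$ be the jet of $u\mapsto EF_{p,0}(S+u,V)$.

LEMMA 3.3. *Every vector of the appropriate dimension equals $Jp$ for some $p\ge0$.*

PROOF. We use the separation argument of the generalized Neyman–Pearson lemma (cf. [3]). By Gaussian integration by parts, the coordinates of $Jp$ are the numbers $E[pW_i]$. Here $W_i$ runs through the products of a Hermite polynomial in $S$ of degree at most $N$ with one of

$$G_0,\quad G_0V_1,\ \dots,\ G_0V_r,\quad-2(T_2-T_1).$$

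If the convex cone $\{Jp:p\ge0\}$ were not the whole space, it would lie in a closed half space bounded by a hyperplane through the origin. Some nontrivial combination of the $W_i$ would then be nonnegative everywhere.

Fix $S$, and take $x_1=T_2-T_1$ and $x_2=T_1+T_2$ as two of a system of affine coordinates for $V$. The combination has the form $x_1(x_2l+\lambda)$, with $l$ affine and $\lambda$ constant. Since it is nonnegative, $x_2l+\lambda$ vanishes where $x_1=0$. Hence $\lambda=0$ and $l=\lambda'x_1$. But $\lambda'x_1^2x_2\ge0$ everywhere only if $\lambda'=0$. As this holds for every $S$, the combination is trivial, a contradiction.

**4. The lower bounds.** The selectors in the first theorem may depend on $\alpha$ and $\rho$.

THEOREM 4.1. *Let $0<\alpha\le2$ and $\rho>0$. There are $L$ and $c_*>0$, depending only on $K,\alpha,\rho$, such that the following hold for every selector.*

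(i) *Some $f\in\mathcal F(\alpha,\rho,L)$ has $\limsup n^{2\rho/(2\alpha+1)}|\Delta_n(f)|\ge c_*$.*

(ii) *Let $n^{-\rho/(2\alpha+2\rho+1)}\le\delta_n\le1$, and suppose that $1\wedge|\hat\tau_n/\tau_n-1|=o_E(\delta_n)$ for every $f\in\mathcal F(\alpha,\rho,L)$. Then some $f$ in this class has*

$$\limsup\,(n\delta_n)^{2\rho/(2\alpha+1)}|\Delta_n(f)|=\infty .$$

(iii) *If $0<\delta_n\to0$, some bounded density with $g(y)=\theta+cy^\alpha+o(y^\alpha)$, $\theta c\neq0$, has $\limsup|\Delta_n(f)|/\delta_n=\infty$.*

*In each case $f$ may be taken smooth of order $\alpha$ at $0$ in the sense of* [10]. *If $\alpha=\rho=2$, then in* (i) *and* (ii) *it may be taken to have a Lipschitz third derivative.*

When $\delta_n=1$, the hypothesis of (ii) says just that $\hat\tau_n/\tau_n\to1$ in probability.

PROOF. Call a bounded symmetric density *pure* if it equals $\theta+c|x|^\alpha$ near $0$, with $\theta c\ne0$. We first perturb a fixed pure $f$. Use the coordinates of Section two with $t_0=\tau_n$ and $\theta_0=\theta$. Then $|h(y)|\le Cy^\alpha$, and $h(y)=by^\alpha$ on an interval increasing to $(0,\infty)$. Here $\beta=2bk(\alpha)$ satisfies $\beta^2=\bar k/\alpha$.

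Choose a smooth $\chi_0$ which is $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and a smooth $\chi_1$ supported in $(1,2)$ with integral one. For $j\ge0$ let $\varphi_j(y)=y^j\chi_0(y)-\chi_1(y)\int z^j\chi_0(z)\,dz$, so that $\int\varphi_j=0$. Put

$$\psi(y)=\psi_0\varphi_0(y/A)+\psi_1bA^\alpha\varphi_\alpha(y/A),\qquad f_\varepsilon(x)=f(x)+\varepsilon\theta m^{-1/2}\psi(\tau_n|x|).$$

The numbers $\psi_0,\psi_1,A$ are chosen below, always with $A$ bounded away from zero and $H=A/\tau_n\to0$. We use $\varepsilon=0,\pm\varepsilon_n$, where $\varepsilon_n\to0$ no faster than a power of $n$. For large $n$ each $f_\varepsilon$ is a pure density, and it corresponds to $h+\varepsilon\psi$. For a function $B$ of $\varepsilon$, write

$$DB=B(\varepsilon_n)+B(-\varepsilon_n)-2B(0).$$

By (2.1), the normalized denominator of (1.1) at $f_\varepsilon$ is

$$B_n(\varepsilon)=R(s_\varepsilon,h+\varepsilon\psi),\qquad s_\varepsilon^{2\alpha+1}=(1+\varepsilon\psi_1)^2/(1+m^{-1/2}\varepsilon\psi_0).$$

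Let $q(s)=\int K_s\psi-\psi_0$. By (2.2) and (2.3),

$$R(s,h+\varepsilon\psi)=(\beta s^{-\alpha}+\varepsilon q(s))^2+2\alpha\beta^2s+o(1)$$

near $(s,\varepsilon)=(1,0)$, and the same holds after any number of differentiations. With $\lambda=2\psi_1/(2\alpha+1)$ it follows that

$$\varepsilon_n^{-2}DB_n=2q(1)^2+2\alpha(2\alpha+1)\beta^2\lambda^2+4\beta\lambda[q'(1)-\alpha q(1)]+o(1). \tag{4.1}$$

Let $U=T_{\hat\tau_n/t_0}$. The normalized risk of the selector at $f_\varepsilon$ is

$$\hat B_n(\varepsilon)=E_{f_\varepsilon}(U-\varepsilon\psi_0)^2=(1+\Delta_n(f_\varepsilon))B_n(\varepsilon).$$

In the notation of Lemma 3.1, applied to $f_{\pm\varepsilon_n}$,

$$D\hat B_n=E[U^2Q]-2\varepsilon_n\psi_0E[U(\Lambda_+-\Lambda_-)]+2\varepsilon_n^2\psi_0^2. \tag{4.2}$$

Here $\kappa^2\sim\varepsilon_n^2\int\psi^2$, and $\mu$ may be taken to be a positive multiple of $m$. Since $U$ and $T_1$ are bounded by powers of $n$, the last term of (3.1) will always be $o(\varepsilon_n^2)$.

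We claim that, for each of the following two choices and all large $n$,

$$\max_{\varepsilon=0,\pm\varepsilon_n}|\Delta_n(f_\varepsilon)|>c_1\varepsilon_n^2, \tag{4.3}$$

where $c_1>0$ depends only on $K$ and $\alpha$. We use the fact that $D\hat B_n-DB_n$ is at most $4(2\alpha+1)\beta^2+o(1)$ times the left side of (4.3).

*First choice.* Let $\psi_0=1$ and $\psi_1=-1/(2\beta)$, and let $A$ be a small constant. Then $q(1)+1$, $q'(1)$ and $\int\psi^2$ are $O(A)$. So (4.1) equals

$$2-2\alpha/(2\alpha+1)+O(A)+o(1).$$

We may assume $|\Delta_n(f)|\le1$, so that $EU^2\le2B_n(0)$. Lemma 3.1, the Schwarz inequality and (4.2) give

$$\varepsilon_n^{-2}D\hat B_n\ge2-O(A^{1/2})-o(1).$$

Thus (4.3) holds for a small $A$ depending only on $K$ and $\alpha$.

*Second choice.* Suppose that $\xi=1\wedge|\hat\tau_n/\tau_n-1|$ is $o_E(\delta_n)$ at $f$, with $\delta_n$ as in (ii). Let

$$\psi_0=0,\qquad\psi_1=1,\qquad A=A_0\delta_n^{-1/(2\alpha+1)},\qquad\varepsilon_n=H^\rho,$$

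where $A_0$ is a large constant. Then $|\psi|\le Cy^\alpha$ uniformly in $A$, and $\kappa^2=O(\varepsilon_n^2/\delta_n)\to0$. As $A_0\to\infty$, $q$ and $q'$ approach $\beta s^{-\alpha}$ and its derivative. The sum of the second and third terms of (4.1) therefore approaches $-8\bar k/(2\alpha+1)$.

The risk $B_n^0(\varepsilon)=R(1,h+\varepsilon\psi)$ of $T_1$ has $\varepsilon_n^{-2}DB_n^0=2q(1)^2+o(1)$. Hence, for large $A_0$ and $n$,

$$DB_n^0-DB_n\ge4\bar k\varepsilon_n^2/(2\alpha+1).$$

By (4.2), $D\hat B_n-DB_n^0=E[WQ]$ with $W=U^2-T_1^2$. Let $T^*=\sup_{1/2\le s\le2}|\partial_sT_s|$. Considering $\xi\le\frac12$ and $\xi>\frac12$ separately, we get

$$W^-\le2\xi|T_1|(|T_1|+T^*).$$

We have $T^*\le|\partial_sT_s|_{s=1}+\int_{1/2}^2|\partial_s^2T_s|\,ds$. The variables $T_s,\partial_sT_s,\partial_s^2T_s$ have bounded means and variances, and their independent summands are $O(m^{-1/2})$. So Rosenthal's inequality shows that $T_1$ and $T^*$ are $O_E(1)$. Hence $W^-=o_E(\delta_n)$, and $EW^+=\Delta_n(f)B_n(0)+o(\delta_n)$. Applying (3.1) to $W^+$ and the Schwarz inequality to $W^-Q$ gives

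$$E[WQ]\ge-C\kappa^2\big(|\Delta_n(f)|+o(\delta_n)\big)-o(\varepsilon_n^2)=-o(|\Delta_n(f)|)-o(\varepsilon_n^2).$$

This proves (4.3) again.

It remains to pass to a single density. Start from a pure density $f^1$ which has compact support and is infinitely differentiable off $0$. Given $f^i$, apply (4.3) at a large $n_i$, and let $f^{i+1}$ be the maximizing density. For (i) use the first choice with $\varepsilon_n=H^\rho$. For (ii) use the second choice, with $A_0\to\infty$ as $i\to\infty$. For (iii) use the first choice with $\varepsilon_n=(\delta_n\vee n^{-1})^{1/4}$. Write $H_i$ and $\epsilon_i$ for the values of $H$ and $\varepsilon_n$ at $n_i$.

As $n_i\to\infty$, the difference $f^{i+1}-f^i$ tends to zero uniformly and in $L_1$, and the change in $c$ tends to zero. If $\alpha>1$, its derivative also tends to zero uniformly. For fixed $n$ the loss is bounded, so $\Delta_n$ is continuous in $(f,\theta,c)\in L_1\times R^2$. We can therefore choose the $n_i$ to increase so fast that:

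- $H_{i+1}<H_i/2$ and $\epsilon_{i+1}\le\epsilon_i/2$;
- $\sup f^i$, $\theta$ and $c$ stay within a factor two of their initial values;
- the $f^i$ converge uniformly, and in $C^1$ if $\alpha>1$, to a density $f$;
- $|\Delta_{n_i}(f)|\ge c_1\epsilon_i^2$ for all $i$.

The $i$th perturbation is exactly a constant plus a multiple of $|x|^\alpha$ for $|x|\le H_i$. Elsewhere it differs from that function by at most $C\epsilon_i|x|^\alpha$, where $C$ does not depend on $A_0$. The total contribution to $|g(y)-\theta-cy^\alpha|$ is thus at most

$$Cy^\alpha\sum_{i:\,H_i\le y}\epsilon_i .$$

This is $o(y^\alpha)$ in every case, and at most $2Cy^{\alpha+\rho}$ in (i) and (ii). In those two cases all the $f^i$ and $f$ lie in one class $\mathcal F(\alpha,\rho,L)$, so the hypothesis of (ii) is available at each step. The three assertions follow on inserting the values of $\epsilon_i$. Since $f$ is symmetric and continuous, and is $C^1$ if $\alpha>1$, it is smooth of order $\alpha$ at $0$.

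Finally, let $\alpha=\rho=2$ in (i) or (ii). The perturbations are then infinitely differentiable. Their fourth derivatives are uniformly bounded and are supported on the disjoint sets $H_i\le|x|\le2H_i$. Hence $f'''$ exists and is Lipschitz. This completes the proof.

For comparison we find how well $\tau_n$ itself can be estimated. Let $r_n=n^{-\rho/(2\alpha+2\rho+1)}\log n$.

THEOREM 4.2. *Let $\rho>0$ be known. One selector satisfies $\log(\hat\tau_n/\tau_n)=O_p(r_n)$ uniformly over $\mathcal F(\alpha,\rho,L)$, for every $L$ and for $\alpha$ in any compact subset of $(0,2]$. Conversely, given $0<\alpha\le2$, there are $L$, $c_*>0$ and $\alpha_n=\alpha-o(1/\log n)$ such that every selector satisfies, for large $n$,*

$$\sup\big\{P_f(|\log(\hat\tau_n/\tau_n)|\ge c_*r_n):f\in\mathcal F(\alpha,\rho,L)\cup\mathcal F(\alpha_n,\rho,L)\big\}\ge c_* .$$

PROOF. Use the empirical averages of Lemma 2.2, computed from the whole sample. At a nonrandom scale $H$, Chebyshev's inequality gives $|e|=O_p(H^\rho+n^{-1/2}H^{-\alpha-1/2})$. The fit at scale $n^{-1/10}$ thus has $\hat\alpha-\alpha=o_p(1/\log n)$. Fit again at the power of two nearest to $n^{-1/(2\hat\alpha+2\rho+1)}$. With probability tending to one this scale has one of two nonrandom values, so $|e|=O_p(r_n/\log n)$. Substitute the fit in (2.1), and replace the result by $1$ if it is undefined or exceeds $n$. Lemma 2.1 gives the first assertion.

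For the second, let $f$ be pure, $H=n^{-1/(2\alpha+2\rho+1)}$, $\delta=H^\rho$ and $\alpha_n=\alpha-\delta$. Put

$$\tilde f(x)=f(x)+cH^\alpha(\varphi_{\alpha_n}-\varphi_\alpha)(|x|/H).$$

Then $\tilde f=\theta+cH^\delta|x|^{\alpha_n}$ for $|x|\le H$. For small $y\ge H$, its deviation from this power law is at most $C\delta y^\alpha(1+\log(y/H))\le C'y^{\alpha_n+\rho}$. As $\tilde f$ is bounded, it lies in $\mathcal F(\alpha_n,\rho,L)$ for a fixed $L$.

Also $\int_{-\infty}^\infty(\tilde f-f)^2/f=O(\delta^2H^{2\alpha+1})=O(1/n)$. So the two error probabilities of any test between $f$ and $\tilde f$ have a sum bounded away from zero. But by (2.1),

$$(2\alpha_n+1)\log(\tilde\tau_n/\tau_n)=2\delta\log(H\tau_n)+O(\delta)\asymp r_n .$$

The assertion follows by considering the test which chooses the nearer of $\log\tau_n$ and $\log\tilde\tau_n$ to $\log\hat\tau_n$.

**5. Attaining the bound.** Our selector takes either the pilot value $t_0$ or $2t_0$. Switching to $2t_0$ raises the loss for some samples and lowers it for others. We choose the switching rule so that, on average, it cancels the effect of the error in $t_0$.

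THEOREM 5.1. *Let $0<\gamma\le2$. There is a selector, depending only on $K$ and $\gamma$, such that for each $L$ and all large $n$,*

$$|\Delta_n(f)|\le Cn^{-2\rho/(2\alpha+1)}\quad\text{whenever } f\in\mathcal F(\alpha,\rho,L),\ \ \gamma\le\rho\le\alpha\le2,$$

*where $C$ depends only on $K,\gamma,L$. Given any $l_n\to\infty$, there is also a selector such that, for all these $f$, $\hat\tau_n/\tau_n\to1$ in probability and $\Delta_n(f)=O(l_nn^{-2\rho/(2\alpha+1)})$.*

PROOF. We use the coordinates supplied by Lemma 2.2 and condition on $X_1,\dots,X_{n_1}$. Until the last step we suppose that $\Omega_n$ occurs. All estimates are uniform over $\Omega_n$ and over the densities in the theorem. For large $n$ we have $\gamma/2\le\alpha_0\le5/2$, and since $\sigma(w_0)=1$, $w_0$ lies in a compact set depending only on $K$ and $\gamma$. Put $\nu=1-n_1/n$ and fix an integer $N\ge1/\eta$.

*The statistics.* Let the components of $\zeta^V$ be an orthonormal basis, in $L_2(0,\infty)$, for the span of $K_2$ and the functions $\partial_s^jK_s|_{s=1}$, $0\le j\le N$. For a constant $A$ to be chosen, let $\zeta^S$ consist of the indicators of the three intervals $I_j(A)$, normalized in $L_2$. Put $\zeta=(\zeta^S,\zeta^V)$ and

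$$Z=(S,V)=m^{-1/2}\sum_{i=1}^n\zeta(Y_i)-\int\zeta\,(m^{1/2}+h_{w_0}).$$

With $\pi(s)=\int\zeta^VK_s$ we have

$$T_s=\int K_sh_{w_0}+\pi(s)\cdot V,\qquad s=1,2.$$

The functions $K_1,K_2$ have equal integrals and different norms, so $\pi(1),\pi(2)$ are linearly independent. We may thus use the notation (3.4). Taylor's formula in $s$ gives

$$\int|K_s-\pi(s)\cdot\zeta^V|(1+y^4)\,dy=O(|s-1|^{N+1}),\qquad s\to1. \tag{5.1}$$

We apply Lemma 3.2 to the last $\nu n$ observations, with $\ell=n^\eta$. Truncating $\zeta$ at $\ell$ changes $Z$, and all the integrals below, by $O(n^{-j})$ for every $j$, so we do not distinguish it in the notation. Since $m^{-1/2}\ell^3\to0$ and $m\ell/n\to0$, $h_w$ is admissible for $w$ near $w_0$. We write $E_w$ for $E_{h_w}$.

For $|u|\le1$ define $w(u)=(a(u),b(u),\alpha(u))$ by

$$\int\zeta^S(h_{w(u)}-h_{w_0})=u .$$

This is a fit at scale $A$, with $e_j=A^{-\alpha_0}|I_j(A)|^{-1/2}u_j$. By Lemma 2.1 it exists for large $A$, $w(0)=w_0$, and

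$$\text{each derivative of $w(u)$ of positive order is }O(A^{-1/2}). \tag{5.2}$$

*The equations.* Let $e_n=m^{-1/2}\sum_{i\le n_1}K_1(Y_i)-(1-\nu)m^{1/2}$, which tends to zero by Lemma 2.2. For $w=(a,b,\alpha)$ and $\sigma=\sigma(w)$ put

$$\tilde\beta=e_n+\nu\int K_1h_w-a,\qquad\beta=\int K_\sigma h_w-a,$$

$$\Phi(w)=\Big(\tilde\beta^2+\nu v(1,h_w)-\beta^2-v(\sigma,h_w),\ \ 2\tilde\beta\pi(1)-2\nu^{-1}\beta\pi(\sigma),\ \ 2\beta-2\tilde\beta\Big).$$

We seek a smooth $p$, with $0\le p\le1$, for which the function

$$\Gamma(u)=\Phi(w(u))+E_{w(u)}F_{p,a(u)}(Z) \tag{5.3}$$

has jet zero. This is a finite system of linear equations in $p$, and its coefficients are determined by the pilot sample. Let $\phi_n$ and $J_np$ be the jets of the two terms in (5.3), and let $|\cdot|_1$ denote the sum of the absolute values of the coordinates.

We have $\Phi(w_0)\to0$, since $\sigma(w_0)=1$, $e_n\to0$ and $\nu\to1$. The derivatives of $\Phi$ are bounded. So (5.2) gives

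$$\limsup_n|\phi_n|_1=O(A^{-1/2}). \tag{5.4}$$

Under $E_{w_0}$, Lemma 2.2(ii) and Lindeberg's theorem show that $Z$ converges in law to a centered normal vector $Z_A$ with covariance $\int\zeta\zeta^T$. By (3.2) and the chain rule, $J_np$ therefore differs by $o(1)$ from the jet of

$$u\mapsto EF_{p,a(u)}\Big(Z_A+\Big(u,\int\zeta^V(h_{w(u)}-h_{w_0})\Big)\Big).$$

As $A\to\infty$, the covariance of $Z_A$ tends to the identity. Using (5.2) again, we obtain, for each fixed $p$ and uniformly in $w_0$,

$$\lim_{A\to\infty}\limsup_n|J_np-Jp|_1=0. \tag{5.5}$$

*Their solution.* The vector $Jp$ is continuous in $w_0$. By Lemma 3.3 and compactness there is a finite family $\mathcal P$ of nonnegative smooth functions of compact support with this property: for every $w_0$, each signed coordinate vector is within $\frac14$ of $Jp$ for some $p\in\mathcal P$. The family does not depend on $A$. By (5.5), for large $A$ and then large $n$, the same holds with $J_n$ in place of $J$ and $\frac12$ in place of $\frac14$.

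Any vector $\phi$ can then be approximated within $|\phi|_1/2$ by $J_np$, where $p$ is a nonnegative combination of members of $\mathcal P$ with total weight $|\phi|_1$. Start from $\phi=-\phi_n$, repeat the step on each residual, and sum. The result solves $J_np=-\phi_n$ and has total weight at most $2|\phi_n|_1$. It is measurable in the pilot sample if the first suitable member of $\mathcal P$ is always used. By (5.4) we can fix $A$, depending only on $K$ and $\gamma$, so that for large $n$

$$0\le p\le CA^{-1/2}\le1. \tag{5.6}$$

*The selector.* Take $\hat\tau_n=2t_0$ with probability $p(Z)$, and $\hat\tau_n=t_0$ otherwise. External randomization is unnecessary. The ranks of the $Y_i$, $i>n_1$, form a uniform permutation independent of the pilot sample and of $Z$. They realize the probability $p(Z)$ up to an error $1/(n-n_1)!$, which is negligible. If any step of the construction fails, or if $t_0>n$, put $\hat\tau_n=1$. For large $n$ this does not happen on $\Omega_n$.

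*Its risk.* Put $\omega=n^{-\rho/(2\alpha+1)}$. Since $\rho\le\alpha$, we have $m^{-1/2}=O(\omega)$. The true $h$ satisfies $|h-h_{w_f}|\le C\omega y^{\alpha+\rho}$. Let

$$u=\int\zeta^S(h-h_{w_0}),\qquad w=w(u),\qquad a=a(u),\qquad d=h-h_w .$$

Lemma 2.2 gives $|u|=O(n^{-\eta})$, and Lemma 2.1 gives $w-w_f=O(\omega)$. Consequently

$$\int\zeta^Sd=0,\qquad|d(y)|\le C\omega(1+y^4).$$

In particular, $z=\nu\int\zeta^Vd$ and $d(0)=h(0)-a$ are $O(\omega)$.

The conditional mean square error of the estimate, multiplied by $m\theta_0^{-2}$, is

$$\hat R=\Big(e_n+\nu\int K_1h-h(0)\Big)^2+\nu v(1,h)+E_h[pG_{h(0)}].$$

By (2.2), its first two terms together equal

$$\tilde\beta^2+\nu v(1,h_w)+2\tilde\beta[\pi(1)\cdot z-d(0)]+O(\omega^2).$$

We have $G_{h(0)}=G_a-2d(0)(T_2-T_1)$. So, by (3.3), its third term equals

$$E_wF_{p,a}(Z)\cdot(1,z,d(0))+O(\omega^2).$$

Since $\sigma=\sigma(w)=1+O(n^{-\eta})$, (2.3) and (5.1) give

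$$R(\sigma,h)=\beta^2+v(\sigma,h_w)+2\beta[\nu^{-1}\pi(\sigma)\cdot z-d(0)]+O(\omega^2).$$

Subtracting, we obtain

$$\hat R-R(\sigma,h)=\Gamma(u)\cdot(1,z,d(0))+O(\omega^2).$$

The jet of $\Gamma$ vanishes, and its derivatives of order $N+1$ are bounded by (3.2). Hence $\Gamma(u)=O(n^{-\eta(N+1)})=O(n^{-1})=O(\omega^2)$.

The function $s\mapsto R(s,h)$ has a bounded second derivative near $1$. Its first derivative at $\sigma(w_f)$ is $O(\omega+m^{-1/2})=O(\omega)$. By (2.4) and the bound on $w-w_f$, both $\tau_n/t_0$ and $\sigma$ lie within $O(\omega)$ of that point. Therefore

$$\hat R=R(\tau_n/t_0,h)+O(\omega^2).$$

Since $R(\tau_n/t_0,h)$ is bounded away from zero, the conditional mean square error on $\Omega_n$ is $M_n(\tau_n)(1+O(\omega^2))$. Off $\Omega_n$ the loss is $O(n^2)$, and $P(\Omega_n^c)$ is smaller than every power of $n$. This proves the first assertion.

For the second, note that the construction works for every large integer $A$. It gives a bound $C_A\omega^2$ for all $L\le A$ and $n\ge n_A$. By (5.6) and Lemma 2.2, we may also suppose that $P(|\hat\tau_n/\tau_n-1|>1/A)\le CA^{-1/2}$ for these $L$ and $n$. Let $A=A_n$ tend to infinity so slowly that $n\ge n_{A_n}$ and $C_{A_n}\le l_n$. This completes the proof.

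**6. Concluding remark.** Relation (1.1) is two-sided, and so are our results. They measure how closely the optimal mean square error can be reproduced, and they do not forbid $\Delta_n$ from being negative. The selector of Section five shows that (1.3) is sharp; it is not proposed for practical use.

Two questions remain open. For $\rho>\alpha$, the upper bound $n^{-2\alpha/(2\alpha+1)}$ obtained from Theorem 5.1 does not meet the lower bound. Also, Theorem 4.1(ii) has been shown to be sharp only for $\delta_n=1$ and $\rho\le\alpha$.
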